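# How Much Operator Theory Do Calibration Rates Need? Nuisance-Free Contrasts and a Single Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration measurement can help recover a signal that it never sees, provided it sees the nuisance that contaminates that signal. Anonymous (2026) determined the minimax rates of this Gaussian problem in terms of an acquisition budget and a calibration budget. Their proof computes the efficient information operator, compares it with a diagonal operator, and treats the regimes by four lower-bound constructions. Is that operator needed? We prove the full phase diagram without it. The linear statistics that cancel the nuisance are described by the definition of an adjoint. This description gives an explicit estimator and, for each target coordinate, one nuisance vector that masks it. A single hypercube built from these vectors matches the estimator in every regime and at all budgets. The only Gaussian tool is the likelihood-ratio formula, and the link condition is needed only one coordinate at a time. We also give short proofs of the resolvent formula and the exact minimax reduction.

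## 1 Introduction

When a signal is observed together with an unknown disturbance, a separate measurement of the disturbance can be used to subtract it. The subtraction removes a bias and adds noise. The statistical question is how the added noise limits the resolution at which the signal can be recovered.

Anonymous (2026), called the *source* below, studies this question in the model

$$Y=\mathsf Ax+\mathsf B\theta+n^{-1/2}\varepsilon,\qquad Z=\mathsf C\theta+m^{-1/2}\xi. \tag{1.1}$$

Here $\mathsf A:\mathcal X\to\mathcal Y$, $\mathsf B:\Theta\to\mathcal Y$ and $\mathsf C:\Theta\to\mathcal Z$ are known bounded operators between real separable Hilbert spaces, and $\varepsilon,\xi$ are independent white noises. The target $x$ lies in a Sobolev ellipsoid and the nuisance $\theta$ is unrestricted.

We take the main theorem of the source to be its minimax phase diagram (Theorem 3.4 there). The source derives it from a resolvent formula, an exact reduction of minimax risks, and an operator comparison (Theorems 2.1, 3.1 and 3.3 there). The comparison uses monotonicity of resolvents for closed unbounded forms. The estimator is then obtained from a polar decomposition and Douglas's range-inclusion theorem. The lower bounds use two different hypercubes and two different two-point tests.

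These steps can be avoided because squared error is a sum over coordinates. For each coordinate we need only one unbiased statistic of small variance and one nuisance vector that hides a perturbation of the same size. Both can be read directly from the hypothesis.

**Contributions.** (i) We prove the phase diagram at full strength (Theorem 3.2), allowing nonclosed ranges, unbounded transfer operators and noncommuting channels. The whole proof is Appendix A. It inverts no operator, uses none of the three intermediate theorems, and has one lower-bound construction. The regimes enter only when a scalar supremum is evaluated at the end.

(ii) The same proof determines the risk up to explicit constants for all budgets and arbitrary profiles, under a strictly weaker link condition (Theorem 3.3, Section 3.3).

(iii) The resolvent formula and the exact reduction are of independent interest, so we reprove both (Theorems 4.1 and 4.2). The reduction needs neither compactness nor convexity of the target class.

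**Related work.** The model, the paired relation and the rates are due to the source, which also chooses nuisance alternatives linearly in the target in its diagonal example (Proposition G.1). For inverse problems without an additive nuisance, Chen & Reiß (2007) combine unbiased coordinate estimates with Assouad's cube under a link condition, and our estimator is of their type. The shape of our hypercube, and the two-point inequality used on its edges, appear in the proof of Theorem 2.3 of Johannes & Schwarz (2013). The general matching statements in these two papers assume a cutoff at which bias and variance balance. That assumption fails along some budget sequences when the ratios of consecutive variances diverge, as in the severe regime with $\nu>1$.

Ding & Mathé (2017) need no balance condition. They treat independent noise, using the hyperrectangle theory of Donoho et al. (1990) and a concave maximization. Correlated noise can be compared with independent noise as in Johnstone & Paul (2013). Combining these results would shorten the last part of the source's proof, but would still require the nuisance reduction, a covariance comparison and the hyperrectangle theory. We work in the original experiment, and handle the lack of balance by comparing two consecutive cutoffs.

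On the operator side, Lemma 2.1 is von Neumann's description of the orthogonal complement of a graph. Our proof of Theorem 4.1 follows his argument for the invertibility of $I+T^*T$ (Kato, 1995, Chapter V). The corresponding projection formula for closed relations is in Hassi et al. (2007). The ingredients are thus classical, and what we add is the shorter route through them.

## 2 Paired geometry and nuisance-free contrasts

We write $\wedge$ and $\vee$ for minimum and maximum. The symbol $\asymp$ means equality up to positive constant factors that do not depend on the budgets or the indices.

### 2.1 Joint and efficient experiments

Put $H=\mathcal Y\oplus\mathcal Z$ and

$$Sx=(\sqrt n\,\mathsf Ax,\,0),\qquad N\theta=(\sqrt n\,\mathsf B\theta,\,\sqrt m\,\mathsf C\theta),\qquad \mathcal T=\overline{\operatorname{ran}N}.$$

Let $Q$ be the orthogonal projection onto $\mathcal T^\perp$. For $\mu\in H$, let $P_\mu$ be the law of the process

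$$\mathbb X(h)=\langle\mu,h\rangle+W(h),\qquad h\in H,$$

where $W$ is centered Gaussian with covariance $\langle h,h'\rangle$. We realize $\mathbb X$ by its coordinates in an orthonormal basis adapted to $\mathcal T\oplus\mathcal T^\perp$. The Cameron–Martin formula (Bogachev, 1998) states that, for all $\mu,h\in H$,

$$\frac{dP_{\mu+h}}{dP_\mu}=\exp\Big(\mathbb X(h)-\langle\mu,h\rangle-\tfrac12\|h\|^2\Big). \tag{2.1}$$

The *joint experiment* (1.1) observes $\mathbb X$ with $\mu=Sx+N\theta$. The *efficient experiment* keeps only the restriction of $\mathbb X$ to $\mathcal T^\perp$, whose law does not involve $\theta$. For nonempty $K\subseteq\mathcal X$, set

$$\mathcal R^{\rm joint}(K)=\inf_{\hat x}\ \sup_{x\in K,\ \theta\in\Theta}\mathbb E_{Sx+N\theta}\|\hat x-x\|^2,$$

with the infimum over Borel estimators. Define $\mathcal R^{\rm eff}(K)$ in the same way, allowing only estimators based on the efficient experiment. By definition, $\mathcal R^{\rm joint}\le\mathcal R^{\rm eff}$.

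### 2.2 The orthogonal complement of the nuisance

As in the source, let $\mathcal G$ be the closure of $\{(\mathsf C\theta,\mathsf B\theta):\theta\in\Theta\}$ in $\mathcal Z\oplus\mathcal Y$. Put

$$\mathcal U_0=\{u:(0,u)\in\mathcal G\},\qquad \mathcal Y_0=\mathcal U_0^\perp,\qquad \mathsf A_0=\Pi_0\mathsf A,$$

where $\Pi_0$ is the orthogonal projection onto $\mathcal Y_0$. For $(z,y)\in\mathcal G$ define $\mathsf Rz=\Pi_0y$. For fixed $z$, the admissible $y$ form a coset of the closed subspace $\mathcal U_0$. Hence $\mathsf R$ is well defined and

$$\mathcal G=\{(z,\mathsf Rz+u):z\in\operatorname{dom}\mathsf R,\ u\in\mathcal U_0\}. \tag{2.2}$$

Let $\mathcal Z_0$ be the closure of $\operatorname{dom}\mathsf R$. Then $\mathsf R$ is a densely defined, possibly unbounded, operator from $\mathcal Z_0$ to $\mathcal Y_0$, so it has an adjoint $\mathsf R^*$.

**Lemma 2.1** (Nuisance-free contrasts). *The space $\mathcal T^\perp$ consists exactly of the vectors*

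$$h(y,w)=\Big(\frac{y}{\sqrt n},\ \frac{w-\mathsf R^*y}{\sqrt m}\Big),\qquad y\in\operatorname{dom}\mathsf R^*,\quad w\in\mathcal Z_0^\perp.$$

*They satisfy*

$$\langle Sx,h(y,w)\rangle=\langle\mathsf A_0x,y\rangle,\qquad \|h(y,w)\|^2=\frac{\|y\|^2}{n}+\frac{\|\mathsf R^*y\|^2+\|w\|^2}{m}. \tag{2.3}$$

In the notation of (1.1), $\mathbb X(h(y,0))$ is the contrast $\langle Y,y\rangle-\langle Z,\mathsf R^*y\rangle$. The component $w$ adds pure noise. The variance in (2.3) involves $\|\mathsf R^*y\|$, which is exactly the quantity that the link condition controls.

## 3 Minimax rates from coordinatewise bounds

Section 2 described all linear statistics that cancel the nuisance. We now state the phase diagram, and then the finite-budget estimate from which it follows.

### 3.1 Hilbert-scale rates

Let $(e_k)_{k\ge1}$ be an orthonormal basis of $\mathcal X$ and write $x_k=\langle x,e_k\rangle$. Given $\lambda_k\asymp k$ and $\beta,R>0$, let

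$$\mathcal X_\beta(R)=\Big\{x:\sum_k\lambda_k^{2\beta}x_k^2\le R^2\Big\}.$$

The following is Assumption 3.2 of the source written in coordinates, with $f_k=Ue_k$ for its unitary $U$. As there, $\mathcal X$ stands for the identifiable part of the target space. Requiring $c_R\le1\le C_R$ loses no generality.

**Assumption 3.1** (Link condition). *There are an orthonormal basis $(f_k)$ of $\mathcal Y_0$, positive sequences $(a_k)$ and $(g_k)$, and constants $\alpha\ge0$ and $0<c_R\le1\le C_R$ with the following properties. First, $\mathsf A_0e_k=a_kf_k$ and $a_k\asymp k^{-\alpha}$. Second, writing $y_k=\langle y,f_k\rangle$, the domain of $\mathsf R^*$ is $\{y\in\mathcal Y_0:\sum_k g_k^2y_k^2<\infty\}$, and on this domain*

$$c_R\sum_kg_k^2y_k^2\le\|\mathsf R^*y\|^2\le C_R\sum_kg_k^2y_k^2. \tag{3.1}$$

**Theorem 3.2** (Phase diagram; Theorem 3.4 of the source). *Under Assumption 3.1, uniformly in $n,m\ge1$,*

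$$\mathcal R^{\rm joint}(\mathcal X_\beta(R))\asymp\mathcal R^{\rm eff}(\mathcal X_\beta(R))\asymp n^{-\frac{2\beta}{2\beta+2\alpha+1}}\vee\rho_m,$$

*where $\rho_m$ is as follows, for $\kappa\in\mathbb R$, $p=2\alpha+2\kappa$ and $\Delta,\delta,\nu>0$.*

| Regime | Profile | $\rho_m$ |
|---|---|---|
| Algebraic, $p>-1$ | $g_k\asymp k^\kappa$ | $m^{-2\beta/(2\beta+p+1)}$ |
| Algebraic, $p=-1$ | $g_k\asymp k^\kappa$ | $m^{-1}\log(e+m)$ |
| Algebraic, $p<-1$ | $g_k\asymp k^\kappa$ | $m^{-1}$ |
| Severe | $g_k\asymp k^\kappa e^{\Delta k^\nu}$ | $[\log(e+m)]^{-2\beta/\nu}$ |
| Smoothing | $g_k\asymp k^\kappa e^{-\delta k^\nu}$ | $m^{-1}$ |

*The constants depend only on the fixed parameters and on the constants in the hypotheses.*

In particular, the rates hold along every joint sequence $n,m\to\infty$.

### 3.2 One bound for all regimes

We use the link condition only through its consequences for single coordinates. For every $k$ and every $y\in\operatorname{dom}\mathsf R^*$,

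$$f_k\in\operatorname{dom}\mathsf R^*,\qquad \|\mathsf R^*f_k\|^2\le C_Rg_k^2,\qquad c_Rg_k^2y_k^2\le\|\mathsf R^*y\|^2. \tag{3.2}$$

Define

$$\sigma_k^2=\frac1{na_k^2}+\frac{g_k^2}{ma_k^2},\qquad V_J=\sum_{k\le J}\sigma_k^2,\qquad V_0=0.$$

**Theorem 3.3** (Finite-budget risk). *Suppose that $\mathsf A_0e_k=a_kf_k$ with $(f_k)$ orthonormal, and that (3.2) holds with $0<c_R\le1\le C_R$. The positive sequences $(a_k)$ and $(g_k)$ are otherwise arbitrary. Let $b_k>0$ be nonincreasing with limit zero, and put*

$$K_b=\Big\{x:\sum_kx_k^2/b_k\le1\Big\},\qquad \Phi=\sup_{J\ge1}\,(V_J\wedge b_J).$$

*Then, for all $n,m>0$,*

$$\frac{c_R}{2e}\,\Phi\ \le\ \mathcal R^{\rm joint}(K_b)\ \le\ \mathcal R^{\rm eff}(K_b)\ \le\ 2C_R\,\Phi. \tag{3.3}$$

The upper bound comes from truncating the sequence of contrasts

$$\hat x_k=a_k^{-1}\big(\langle Y,f_k\rangle-\langle Z,\mathsf R^*f_k\rangle\big). \tag{3.4}$$

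Only the truncation point depends on the budgets.

For the lower bound, each $e_k$ is paired with a nuisance vector $\theta_k$ such that the pair shifts the mean of the data by $O(1/\sigma_k)$. Signed sums of these pairs are parameter points of the joint experiment, so no transfer between experiments is needed. The shifts need not be orthogonal, because neighboring vertices differ in only one of them.

### 3.3 The full link condition is not necessary

Condition (3.2) is strictly weaker than (3.1). Let $(g_k)$ be positive and square summable, and take $\mathcal X=\mathcal Y=\ell^2$ and $\Theta=\mathcal Z=\ell^2\oplus\mathbb R$. Let $\mathsf A$ and $\mathsf C$ be identities and $\mathsf B(\eta,s)=(g_k(\eta_k+s))_k$, so that one scalar nuisance affects every coordinate. Then $\mathsf R=\mathsf B$ and

$$\|\mathsf R^*y\|^2=\sum_kg_k^2y_k^2+\Big(\sum_kg_ky_k\Big)^2.$$

Thus (3.2) holds with $c_R=1$ and $C_R=2$. For $y_k=g_k^{-1}\mathbf 1\{k\le J\}$, however, the upper bound in (3.1) would require $J+J^2\le C_RJ$ for all $J$. Our proof gives the rates of Theorem 3.2 for such models as well.

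## 4 Exact resolvent and minimax reduction

Section 3 determined both risks without computing the efficient information $\mathsf I_{\rm eff}=S^*QS$. We now recover the source's two exact identities. Their proofs are in Appendix B, and neither is used in Appendix A.

**Theorem 4.1** (Resolvent formula; Theorem 2.1 of the source). *The operator $\mathsf R\mathsf R^*$ is nonnegative and self-adjoint. For all $n,m>0$ and $v\in\mathcal X$,*

$$\mathsf I_{\rm eff}=n\mathsf A_0^*\big[I+(n/m)\mathsf R\mathsf R^*\big]^{-1}\mathsf A_0,\qquad \langle\mathsf I_{\rm eff}v,v\rangle=\inf_{z\in\operatorname{dom}\mathsf R}\big[n\|\mathsf A_0v-\mathsf Rz\|^2+m\|z\|^2\big].$$

**Theorem 4.2** (Exact reduction). *For all $n,m>0$ and every nonempty $K\subseteq\mathcal X$, we have $\mathcal R^{\rm joint}(K)=\mathcal R^{\rm eff}(K)$.*

For compact convex $K$, this is Theorem 3.1 of the source. We keep its idea of translating away the $\mathcal T$-component of the mean and then averaging over that component. Fatou's lemma replaces its total-variation argument, so the loss need not be bounded.

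## 5 Conclusion

The two-resource rates follow from two scalar facts for each coordinate. It can be estimated without bias with variance of order $\sigma_k^2$, and the nuisance can mask a perturbation of order $\sigma_k$. Both facts come from the description of $\mathcal T^\perp$ by the adjoint $\mathsf R^*$. The argument gives orders of magnitude rather than sharp constants. It also relies on the nuisance being unrestricted, and we do not treat the source's results on bounded nuisance classes or on design.

## AI use statement

This paper was written by an AI system. Its proofs have not been independently refereed or machine-checked.

## Reproducibility statement

Every result is proved in Appendix A or B, and none depends on numerical computation.

## References

Anonymous. When does auxiliary calibration improve target recovery? Nuisance geometry, sample complexity, and timing. Manuscript under double-blind review for ICLR 2027, 2026.

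V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

X. Chen and M. Reiß. On rate optimality for ill-posed inverse problems in econometrics. arXiv:0709.2003, 2007.

L. Ding and P. Mathé. Minimax rates for statistical inverse problems under general source conditions. arXiv:1707.01706, 2017.

D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *The Annals of Statistics*, 18(3):1416–1437, 1990.

S. Hassi, Z. Sebestyén, H. S. V. de Snoo, and F. H. Szafraniec. A canonical decomposition for linear operators and linear relations. *Acta Mathematica Hungarica*, 115:281–307, 2007.

J. Johannes and M. Schwarz. Adaptive Gaussian inverse regression with partially unknown operator. *Communications in Statistics—Theory and Methods*, 42(7):1343–1362, 2013. Numbering follows arXiv:1204.1226.

I. M. Johnstone and D. Paul. Adaptation in a class of linear inverse problems. arXiv:1310.7149, 2013.

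T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1995.

## A Contrasts, the hypercube, and the rates

### A.1 Nuisance-free contrasts

*Proof of Lemma 2.1.* The map $(z,y)\mapsto(\sqrt n\,y,\sqrt m\,z)$ is a homeomorphism that sends $(\mathsf C\theta,\mathsf B\theta)$ to $N\theta$. It therefore maps $\mathcal G$ onto $\mathcal T$, and (2.2) gives

$$\mathcal T=\big\{(\sqrt n\,(\mathsf Rz+u),\ \sqrt m\,z):z\in\operatorname{dom}\mathsf R,\ u\in\mathcal U_0\big\}. \tag{A.1}$$

Write an arbitrary vector of $H$ as $(y/\sqrt n,\,(w-\zeta)/\sqrt m)$ with $y\in\mathcal Y$, $\zeta\in\mathcal Z_0$ and $w\in\mathcal Z_0^\perp$. It is orthogonal to $\mathcal T$ exactly when

$$\langle y,\mathsf Rz+u\rangle=\langle\zeta,z\rangle\qquad\text{for all }z\in\operatorname{dom}\mathsf R,\ u\in\mathcal U_0.$$

The case $z=0$ says that $y\in\mathcal Y_0$. Given this, the condition is the definition of $y\in\operatorname{dom}\mathsf R^*$ and $\mathsf R^*y=\zeta$. The identities (2.3) follow from $y\in\mathcal Y_0$ and $w\perp\mathsf R^*y$. ∎

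### A.2 Matching finite-budget bounds

*Proof of Theorem 3.3.* The middle inequality holds by definition.

**Upper bound.** The statistic (3.4) is $a_k^{-1}\mathbb X(h(f_k,0))$, so it belongs to the efficient experiment. By (2.3) and (3.2), it has mean $x_k$ and variance at most $C_R\sigma_k^2$. On $K_b$ we have $\sum_{k>j}x_k^2\le b_{j+1}$. The estimator $\sum_{k\le j}\hat x_ke_k$ therefore gives

$$\mathcal R^{\rm eff}(K_b)\le C_R(V_j+b_{j+1})\qquad\text{for every }j\ge0.$$

Let $J\ge1$ be the first index with $V_J\ge b_{J+1}$. It exists because $b_j\to0$, and it satisfies $V_{J-1}<b_J$. Taking $j=J$ bounds the risk by $2C_RV_J$, and taking $j=J-1$ bounds it by $2C_Rb_J$. Hence the risk is at most $2C_R\Phi$.

**Masking vectors.** For $h=h(y,w)\in\mathcal T^\perp$, (2.3) and (3.2) give

$$\|h\|^2\ge c_R\Big(\frac1n+\frac{g_k^2}m\Big)y_k^2=c_R\sigma_k^2\,\langle Se_k,h\rangle^2.$$

Taking $h=QSe_k$ yields $\|QSe_k\|^2\le1/(c_R\sigma_k^2)$. Since $\|QSe_k\|$ is the distance from $Se_k$ to $\operatorname{ran}N$, we can choose $\theta_k\in\Theta$ such that

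$$s_k=Se_k+N\theta_k\qquad\text{satisfies}\qquad\|s_k\|^2\le\frac{2}{c_R\sigma_k^2}.$$

The factor 2 makes this possible even when $\operatorname{ran}N$ is not closed.

**Lower bound.** Fix any $J\ge1$. Put $t=(V_J\wedge b_J)/V_J\le1$ and $\delta_k=\sigma_k\sqrt{c_Rt/2}$. For $\omega\in\{-1,1\}^J$, consider the parameter point

$$(x_\omega,\theta_\omega)=\sum_{k\le J}\omega_k\delta_k\,(e_k,\theta_k).$$

We have $x_\omega\in K_b$, because $\sum_{k\le J}\delta_k^2/b_k\le tV_J/b_J\le1$. At this point the data have mean $\sum_{k\le J}\omega_k\delta_ks_k$, and $\|\delta_ks_k\|^2\le t\le1$.

Let $\tilde x$ be any estimator. Fix $k\le J$ and all signs other than $\omega_k$. The two remaining means have the form $\mu\pm\delta_ks_k$. By (2.1), the densities $L_\pm$ of the two laws with respect to $P_\mu$ satisfy

$$L_+L_-=\exp(-\|\delta_ks_k\|^2)\ge1/e.$$

Apply the Cauchy–Schwarz inequality to $2\delta_k=(\delta_k-\tilde x_k)+(\delta_k+\tilde x_k)$. Pointwise, this gives

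$$L_+(\tilde x_k-\delta_k)^2+L_-(\tilde x_k+\delta_k)^2\ \ge\ \frac{4\delta_k^2}{L_+^{-1}+L_-^{-1}}\ \ge\ \frac{4\delta_k^2}{e\,(L_++L_-)}.$$

Now integrate against $P_\mu$. The left side becomes the sum of the two mean squared errors in coordinate $k$. Since $\mathbb E_\mu(L_++L_-)=2$, Jensen's inequality shows that the integral of the right side is at least $2\delta_k^2/e$. Averaging over the other signs and summing over $k$, we obtain

$$2^{-J}\sum_\omega\mathbb E_{Sx_\omega+N\theta_\omega}\|\tilde x-x_\omega\|^2\ \ge\ \frac1e\sum_{k\le J}\delta_k^2=\frac{c_R}{2e}\,(V_J\wedge b_J).$$

The maximal risk is at least this average. As $\tilde x$ and $J$ were arbitrary, (3.3) follows. ∎

### A.3 Evaluation of the rates

*Proof of Theorem 3.2.* For a positive sequence $d=(d_k)$, put

$$D_J=\sum_{k\le J}d_k,\qquad \varphi(d,m)=\sup_{J\ge1}\Big(\frac{D_J}{m}\wedge J^{-2\beta}\Big).$$

Since $\lambda_k\asymp k$, the set $\mathcal X_\beta(R)$ lies between two ellipsoids $K_b$ in which $b_k$ is a constant multiple of $k^{-2\beta}$. By Theorem 3.3, both risks therefore have order $\sup_J(V_J\wedge J^{-2\beta})$. For positive $r,s,b$, the number $(r+s)\wedge b$ is within a factor 2 of $(r\wedge b)\vee(s\wedge b)$. Splitting $V_J$ into its two parts, both risks have order

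$$\varphi\big((a_k^{-2}),n\big)\ \vee\ \varphi\big((g_k^2/a_k^2),m\big). \tag{A.2}$$

Each term involves only one budget.

Because $D_J$ increases and $J^{-2\beta}$ decreases, every choice of $J$ brackets the supremum:

$$\frac{D_J}m\wedge J^{-2\beta}\ \le\ \varphi(d,m)\ \le\ \frac{D_J}m\vee J^{-2\beta}. \tag{A.3}$$

On any bounded range $1\le m\le m_0$, both $\varphi$ and the claimed rates lie between positive constants. We may therefore take $m$ large.

**Algebraic and smoothing profiles.** Let $d_k=g_k^2/a_k^2$. In the algebraic regime $d_k\asymp k^p$, and in the smoothing regime $d$ is summable. For the following choices of $J$, the two ends of (A.3) have the same order.

| Case | Order of $D_J$ | $J$ | Order of both $D_J/m$ and $J^{-2\beta}$ |
|---|---|---|---|
| $p>-1$ | $J^{p+1}$ | $\lceil m^{1/(2\beta+p+1)}\rceil$ | $m^{-2\beta/(2\beta+p+1)}$ |
| $p=-1$ | $\log(e+J)$ | $\lceil(m/\log m)^{1/(2\beta)}\rceil$ | $m^{-1}\log m$ |
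| $p<-1$, or smoothing | $1$ | $\lceil m^{1/(2\beta)}\rceil$ | $m^{-1}$ |

**Severe profile.** Here $d_k\asymp k^pe^{2\Delta k^\nu}$. The sum $D_J$ is at least $d_J$ and at most a constant times $J^{|p|+1}e^{2\Delta J^\nu}$, so $\log D_J=(2\Delta+o(1))J^\nu$. For fixed $s>0$, the choice $J=\lceil(s\log m/(2\Delta))^{1/\nu}\rceil$ gives

$$D_J/m=m^{s-1+o(1)},\qquad J^{-2\beta}\asymp(\log m)^{-2\beta/\nu}.$$

Using $s=2$ on the left of (A.3) and $s=1/2$ on the right shows that $\varphi(d,m)\asymp(\log m)^{-2\beta/\nu}$.

**Acquisition term.** Since $a_k^{-2}\asymp k^{2\alpha}$, the first row of the table applies with $(2\alpha,n)$ in place of $(p,m)$. The first term of (A.2) thus has order $n^{-2\beta/(2\beta+2\alpha+1)}$, which completes the proof. ∎

## B The two exact identities

*Proof of Theorem 4.1.* Let $a\in\mathcal Y$. Decompose $(\sqrt n\,a,0)$ along $\mathcal T^\perp\oplus\mathcal T$, using Lemma 2.1 and (A.1):

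$$(\sqrt n\,a,0)=h(y,w)+\big(\sqrt n\,(\mathsf Rz+u),\ \sqrt m\,z\big).$$

The $\mathcal Z_0$-component of this identity says that $\mathsf R^*y=mz\in\operatorname{dom}\mathsf R$. The $\mathcal Y_0$-component then says that

$$n\Pi_0a=My,\qquad\text{where }M=I+(n/m)\mathsf R\mathsf R^*.$$

Thus $M$ maps onto $\mathcal Y_0$. It is also symmetric, with $\langle My,y\rangle\ge\|y\|^2$ on its domain. Hence $M^{-1}$ is bounded and self-adjoint, so $\mathsf R\mathsf R^*$ is self-adjoint and nonnegative.

Taking $a=\mathsf Av$ gives $QSv=h(y,w)$ with $y=nM^{-1}\mathsf A_0v$. By (2.3),

$$\mathsf I_{\rm eff}v=S^*h(y,w)=\mathsf A_0^*y=n\mathsf A_0^*M^{-1}\mathsf A_0v.$$

Finally, (A.1) gives

$$\langle\mathsf I_{\rm eff}v,v\rangle=\operatorname{dist}(Sv,\mathcal T)^2=\inf_{z,u}\big[n\|\mathsf Av-\mathsf Rz-u\|^2+m\|z\|^2\big].$$

Minimizing over $u\in\mathcal U_0$ yields the second formula. ∎

*Proof of Theorem 4.2.* We must show that $\mathcal R^{\rm eff}(K)\le\mathcal R^{\rm joint}(K)$. Let $\hat x$ be an estimator in the joint experiment with maximal risk $r<\infty$.

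Fix $x\in K$ and put $\mu=QSx$. Since $Sx-\mu\in\mathcal T$, there are $\theta_j\in\Theta$ with $h_j=Sx+N\theta_j-\mu\to0$. The exponent in (2.1), with $h=h_j$, tends to zero in $L^2(P_\mu)$. Along a subsequence, the densities $dP_{\mu+h_j}/dP_\mu$ therefore tend to 1 almost surely. Fatou's lemma along this subsequence gives

$$\mathbb E_{QSx}\|\hat x-x\|^2\le\liminf_j\mathbb E_{Sx+N\theta_j}\|\hat x-x\|^2\le r. \tag{B.1}$$

Under $P_{QSx}$, the $\mathcal T^\perp$-coordinates have the law of the efficient experiment at $x$. The $\mathcal T$-coordinates are independent of them and have a standard Gaussian law $\gamma$ that does not depend on $x$.

Define $\bar x$ by integrating $\hat x$ over the $\mathcal T$-coordinates against $\gamma$. Set $\bar x=0$ on the Borel set where $\int\|\hat x\|\,d\gamma=\infty$, which by (B.1) is null for every $x\in K$. Then $\bar x$ is a Borel estimator in the efficient experiment. By Jensen's inequality and (B.1), its risk is at most $r$ at every $x\in K$. ∎
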